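# Score and Delete: Discovering Large Near-low-rank Submatrices With Size Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that deleting $d$ rows and columns of an arbitrary matrix leaves a submatrix within distance $\epsilon$ of rank $k$, in the spectral or the Frobenius norm. We give a deterministic algorithm that, for any $\eta\in(0,1]$, deletes at most $(1+\eta)d$ rows and columns and leaves a submatrix within distance $7\epsilon/\eta$ of rank at most $7k/\eta$. Its running time is polynomial in the input size and $1/\eta$, for every $k$. For fixed $k$ and $\eta$, the rank can be kept at $k$, with error $O(\epsilon/\eta^3)$. Both results extend to the max norm, with an error factor quadratic in the output rank. Hence, if a near-rank-$k$ submatrix covers a fraction $a>1/4$ of the entries, we find one covering a fraction $2\sqrt a-1-\eta$, under the same relaxations. Assuming the Small Set Expansion Hypothesis, it is NP-hard to improve either this fraction or our trade-off between rank and deletions. The main tool is a sharp inequality that bounds the singular values of a submatrix from below, in terms of the leverage scores of the deleted rows and columns.

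## 1 Introduction

A data matrix often follows a low-rank model only on some of its rows and some of its columns. In a ratings matrix, for example, both a group of users and a group of items may depart from the model. The singular value decomposition (SVD) does not isolate the well-behaved part, because the other entries can dominate the leading singular vectors.

**Existing approaches.** Ciaperoni, Gionis and Mannila [6] formalize the task as finding the largest submatrix within a given distance of rank $k$, in the spectral, Frobenius or max norm. Their method samples a small seed and expands it, and its output satisfies an error bound. Two questions remain. First, nothing relates the size of the output to the optimum. Second, each expansion solves an NP-hard biclique problem, and the error bound is lost when a fast heuristic is used instead. Worst-case size guarantees are known when only rows are removed [4, 8].

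**Our approach.** We measure size by the rows and columns that must be deleted. With rank zero and no noise, this is vertex cover in a bipartite graph. Each nonzero entry demands that its row or its column be deleted, and König's theorem solves the resulting problem.

We show that large singular values make a demand of the same form. Suppose a submatrix has many more than $k$ singular values far above $\epsilon$. Its leverage scores define one probability distribution on its rows and one on its columns. Every solution must delete total probability almost $1$ out of the available $2$, just as it must delete one of the two endpoints of an edge. No spectral gap or incoherence is needed. The rounding behind König's theorem then applies with almost no loss.

**Our contributions.**

- We prove the inequality behind this demand, and it is sharp (Lemma 1).
- We give a polynomial-time method, with $k$ part of the input, whose number of deletions is within a factor $1+\eta$ of the optimum. It relaxes the rank, and the spectral or Frobenius error, by a factor $7/\eta$. In the max norm the error factor is quadratic in the output rank (Theorem 1, Corollary 1). To our knowledge, this is the first worst-case guarantee of this kind for noisy matrices in which both rows and columns may be outliers.
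- For fixed $k$ and $\eta$, we remove the loss in rank, at the price of a larger constant in the spectral or Frobenius error (Theorem 2).
- We determine the fraction of entries that can be recovered when the error may be relaxed. If the optimum covers a fraction $a$, the answer is $\max\{2\sqrt a-1,0\}$, up to any fixed additive constant (Corollary 2, Theorem 3). The upper limit assumes the Small Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$.

**Roadmap.** Sections 2 and 3 cover related work and preliminaries. Section 4 states the problems, Section 5 describes the algorithms, and Section 6 gives their guarantees. Section 7 concludes. The proofs are in the appendix.

## 2 Related Work

**Local low-rank approximation.** Besides the method of [6], low-rank submatrices have been sought by convex optimization [11], by singular vectors [19] and by sampling many small submatrices [9]. These methods are heuristic or are analyzed under assumptions on the input. In the max norm, it is NP-hard even to decide whether a whole matrix is within a given distance of rank one [12].

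**PCA with outliers.** Suppose only $d$ of the $n$ rows are outliers. Bhaskara and Kumar [4] give a randomized algorithm that loses a factor $1+\eta$ in both the deletions and the Frobenius error. It uses rank $O(k\eta^{-6}(\log(n/d)+1/\eta))$. Our Corollary 3 lowers this to $O(k\eta^{-4})$ and is deterministic, although its subspace, unlike theirs, is not spanned by input rows. Building on Hardt and Moitra [14], they also give evidence that some trade-off between rank and deletions is unavoidable. Theorems 1 and 3 identify this trade-off for $\epsilon=0$, assuming the Small Set Expansion Hypothesis. For fixed rank, the problem has an approximation scheme [8]. These works treat each inlier row as a clean point. With outlier columns, every row may be corrupted.

**Spectral filtering.** Removing data according to its weight in a leading eigenvector is a basic technique of robust statistics [10]. Acharya et al. [1] use it to find a principal submatrix of small spectral norm in a corrupted random graph, losing a constant factor in the deletions. Li, Wang and Van Mieghem [15] bound the spectral radius of a graph after vertex removal. Their bound contains the case $r=1$, $k=0$ of Lemma 1 for principal submatrices of adjacency matrices.

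**Other tools.** We use ridge leverage scores [3, 7] and the maximal-volume argument of Goreinov and Tyrtyshnikov [13]. Our main loop follows the round-or-cut scheme [5], with the standard threshold rounding for bipartite vertex cover and the relaxation method for linear inequalities [2].

## 3 Preliminaries

**Notation and basic definitions.** The input is a rational $n\times m$ matrix $D$. A *line* is a row or a column. For a set $S$ of lines, $B-S$ is what remains of a matrix $B$ after its lines in $S$ are deleted. Each line $v$ has a rational cost $c_v>0$. For a vector $w$ indexed by lines, $w(S)=\sum_{v\in S}w_v$.

We fix one of the norms $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$, and write $e_k(B)$ for the distance from $B$ to the matrices of rank at most $k$. It is zero for an empty matrix, and deleting lines never increases it. Running times count arithmetic operations, and SVDs are treated as exact.

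**Singular values.** We write $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$, padded with zeros. In the spectral norm $e_k(B)=\sigma_{k+1}(B)$, and in the Frobenius norm $e_k(B)^2=\sum_{i>k}\sigma_i(B)^2$. If $X$ arises from $B$ by deleting $j$ lines, interlacing gives $\sigma_i(B)\ge\sigma_i(X)\ge\sigma_{i+j}(B)$.

**Leverage scores.** Fix an SVD of $B$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto its first $r$ left and right singular vectors. The *rank-$r$ leverage score* $\ell^{r}$ is $\Pi_{ii}$ for row $i$ and $\Pi'_{jj}$ for column $j$. These scores sum to $r$ on each side.

For $\lambda>0$, let $\Phi(A)=A(A+\lambda I)^{-1}$. The *ridge scores* $\ell_\lambda$ of the rows and columns are the diagonal entries of $\Phi(BB^T)$ and $\Phi(B^TB)$. On each side they sum to
$$\rho_\lambda(B)=\sum_i\frac{\sigma_i(B)^2}{\sigma_i(B)^2+\lambda}.$$

**Cross approximation.** An *anchor* is a nonsingular square submatrix $A=B_{I,J}$, possibly empty with determinant $1$. Its *residual* is $E=B-B_{:,J}A^{-1}B_{I,:}$, which vanishes on the lines of $A$.

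Suppose $E_{ij}\ne0$, and let $M$ be the $p\times p$ matrix obtained by adding row $i$ and column $j$ to $A$. Then $|\det M|=|E_{ij}|\,|\det A|$. If all minors of $M$ of order $p-1$ are at most $\mu|\det A|$ in absolute value, Cramer's rule gives $\|M^{-1}\|_{\max}\le\mu/|E_{ij}|$. Hence, as in [13],
$$\sigma_p(M)\ge\frac{|E_{ij}|}{\mu p}.\tag{1}$$

## 4 Problem Formulation

**Deleting lines without noise.** The rank of a submatrix is a submodular function of the kept rows and the deleted columns [17]. One can therefore minimize $\operatorname{rank}(D-S)$ plus any multiple of $c(S)$ in polynomial time. This classical route essentially gives the case $\epsilon=0$ of Theorem 1.

It fails under noise, since the number of singular values above a threshold is not submodular. For instance, the column $(0.8,0.8)^T$ has a singular value above $1$, while neither of its rows does.

**Deleting lines with noise.** Call $S$ *feasible* if $e_k(D-S)\le\epsilon$.

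**Problem 1 (Cheapest deletion).** Given $D$, $c$, $k$ and $\epsilon\ge0$, find a feasible set of minimum cost. We denote this cost by $\mathrm{OPT}$.

**Searching for the largest submatrix.** The next problem is the one posed in [6].

**Problem 2 (Largest near-rank-$k$ submatrix).** Given $D$, $k$ and $\epsilon$, find a feasible set $S$ that maximizes the number of entries of $D-S$.

We approach Problem 2 through Problem 1, with cost $1/n$ per row and $1/m$ per column.

## 5 Algorithms

### 5.1 High-level Overview of the Method

A *witness of strength $g$* for a submatrix $B$ of $D$ is a nonnegative vector $w$, supported on the lines of $B$, such that
$$w(\text{rows})=w(\text{columns})=1,\qquad w(S)\ge g\quad\text{for every feasible }S.$$
A *test of strength $g$* either accepts $B$ or returns such a witness.

The method maintains a fractional deletion vector $z$. It rounds $z$ to a set of lines and tests what remains. If the test returns a witness, $z$ moves in its direction.

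**Algorithm 1.** *Input:* $D$, costs $c$, a budget $b$, a test of strength $g$, and $\theta\in(0,g)$.

1. Set $z=0$ and $\Delta=g-\theta$.
2. Repeat $\lfloor2(n+m)/\Delta^2\rfloor+1$ times:
   - For $t\in[0,\theta]$, let $S_t=\{\text{rows }i:z_i>t\}\cup\{\text{columns }j:z_j>\theta-t\}$. Let $S$ be the cheapest of these $O(n+m)$ sets.
   - Test $D-S$. If it is accepted, return $S$.
   - Otherwise let $w$ be the witness. Replace $z$ by the Euclidean projection of $z+\frac\Delta2w$ onto $K=\{z\ge0:c^Tz\le b\}$.
3. Report failure.

Given $\gamma\in(0,1]$, the method ScoreAndDelete runs Algorithm 1 with $\theta=g/(1+\gamma/3)$. It tries $b=0$ and $b=(1+\gamma/3)^j\min_vc_v$ for $j=0,1,\dots$, up to the first budget above the total cost of all lines. It returns the cheapest set found.

### 5.2 Testing a Submatrix

The tests take an integer $r>k$ and a tolerance $\tau$. They accept $B$ only if $e_{r-1}(B)\le\tau$.

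**Spectral norm** ($\tau>\epsilon>0$). Accept if $\sigma_r(B)\le\tau$. Otherwise return $w=\ell^r/r$.

**Frobenius norm** ($\tau>\epsilon>0$). Accept if $e_{r-1}(B)\le\tau$. Otherwise set $\lambda=\sigma_r(B)^2\epsilon/(\tau-\epsilon)$ and return $w=\ell_\lambda/\rho_\lambda(B)$.

**Max norm** ($\tau=2r^2\epsilon$, with $\epsilon\ge0$). Start from the empty anchor $A$. Accept if its residual satisfies $\|E\|_{\max}\le\tau$. Otherwise choose an entry with $|E_{ij}|>\tau$, and add row $i$ and column $j$ to $A$ to form $M$.

- If $M$ has order less than $r$, make $M$ the anchor and repeat.
- If $M$ has order $r$ and a minor of order $r-1$ exceeds $2|\det A|$ in absolute value, make that submatrix the anchor and repeat.
- Otherwise return the vector $w$ that equals $1/r$ on each line of $M$.

### 5.3 Keeping the Rank at $k$

For the spectral and Frobenius norms, we first run ScoreAndDelete. Its output is close to $UV^T$, where $U$ and $V$ have $O(k/\eta)$ columns. In this small dimension we can enumerate approximate Gram matrices for the rows of $U$ and $V$ that an optimal solution keeps.

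The right guess yields a set $T$ that contains few lines kept by the optimal solution, and whose deletion brings the output close to rank $k$. If $T$ is cheap, we are done. Otherwise we delete $T$ from $D$ permanently and start again, which can happen only $O(1/\eta)$ times.

For the max norm, we try every anchor of order at most $k$ and compute a cheapest vertex cover of its large residual entries. Appendix A.5 gives both procedures in full.

## 6 Analysis

### 6.1 Deleted Leverage and Singular Values

Interlacing says that $\sigma_{k+1}(B-S)$ can fall below $\sigma_r(B)$ only if $S$ has at least $r-k$ lines. Our first lemma shows that a large fall requires total *leverage* almost $r-k$. This is a much stronger demand, since an average row of an $n$-row matrix has leverage only $r/n$.

**Lemma 1.** *Let $0\le k<r$, and let $B$ be a real matrix with $\sigma_r(B)>0$. Every set $S$ of lines satisfies*
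$$\ell^r(S)\ \ge\ (r-k)\left(1-\frac{\sigma_{k+1}(B-S)}{\sigma_r(B)}\right).$$
*Equality is attained for all $k<r$ and every value of the ratio in $[0,1]$.*

For the Frobenius norm we use a counterpart for ridge scores.

**Lemma 2.** *For every real matrix $B$, every $\lambda>0$ and every set $S$ of lines,*
$$\ell_\lambda(S)\ge\rho_\lambda(B)-\rho_\lambda(B-S).$$

**Lemma 3.** *The tests of Section 5.2 run in polynomial time and have the following strengths.*

| Norm | Tolerance | Strength $g$ |
|---|---|---|
| spectral | $\tau>\epsilon>0$ | $(1-k/r)(1-\epsilon/\tau)$ |
| Frobenius | $\tau>\epsilon>0$ | $(1-k/r)(1-\epsilon/\tau)^2$ |
| max | $\tau=2r^2\epsilon\ge0$ | $1-k/r$ |

### 6.2 Size Guarantees

**Theorem 1.** *Let $0\le k<r$ and $\gamma\in(0,1]$, and let $\tau$ and $g$ be as in Lemma 3. For every $D$ and all positive costs, ScoreAndDelete returns a set $S$ with*
$$e_{r-1}(D-S)\le\tau\qquad\text{and}\qquad c(S)\le\frac{1+\gamma}{g}\,\mathrm{OPT}.$$
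*It is deterministic and runs in time polynomial in the input size and $1/(\gamma g)$.*

When $\epsilon=0$, the three norms define the same problem, and the max-norm test gives error zero.

One end of the trade-off is $r=k+1$. The rank is then not relaxed, and the spectral or Frobenius error can be any fixed factor above $\epsilon$, at cost $O(k+1)\cdot\mathrm{OPT}$. At the other end, the cost is almost optimal.

**Corollary 1.** *For $\eta\in(0,1]$, let $k'=\lfloor7k/\eta\rfloor$. In time polynomial in the input size and $1/\eta$, one can find $S$ with $c(S)\le(1+\eta)\mathrm{OPT}$ and*
$$e_{k'}(D-S)\le\begin{cases}7\epsilon/\eta&\text{in the spectral and Frobenius norms,}\\2(k'+1)^2\epsilon&\text{in the max norm.}\end{cases}$$

For fixed $k$, we can have both rank $k$ and almost optimal cost.

**Theorem 2.** *Let $k\ge1$ and $\eta\in(0,1]$. In time $(n+m)^{O(k^2/\eta^3)}$ times a polynomial in the input size, one can find $S$ with*

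1. *$c(S)\le(1+\eta)\mathrm{OPT}$ and $e_k(D-S)\le C\epsilon/\eta^3$ in the spectral or Frobenius norm, where $C$ is an absolute constant;*
2. *$c(S)\le\mathrm{OPT}$ and $e_k(D-S)\le(k+1)^2\epsilon$ in the max norm.*

Part 2 is a direct combination of [13] with König's theorem, and we include it for completeness. We now return to Problem 2.

**Corollary 2.** *Suppose a submatrix $X$ with $e_k(X)\le\epsilon$ has $a\cdot nm$ entries, where $a>1/4$. With costs $1/n$ per row and $1/m$ per column, the algorithms of Corollary 1 and Theorem 2 return a submatrix with at least $(2\sqrt a-1-\eta)\,nm$ entries, with the rank and error stated there.*

When only rows are outliers, the loss in Frobenius error can also be made small.

**Corollary 3.** *Let $k\ge1$, $\eta\in(0,1]$ and $d$ be given, and suppose that deleting some $d$ rows leaves a matrix within Frobenius distance $\epsilon$ of rank $k$. In time polynomial in the input size and $1/\eta$, one can delete at most $(1+\eta)d$ rows and leave a matrix within distance $\sqrt{1+\eta}\,\epsilon$ of rank $O(k/\eta^4)$.*

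### 6.3 Computational Complexity

For each budget, Algorithm 1 makes $O((n+m)/(\gamma g)^2)$ tests. In the spectral and Frobenius norms, each test needs one SVD.

The next theorem shows that the size guarantees cannot be improved, under the Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [18].

**Theorem 3.** *Assume SSEH.*

1. *Fix $a\in(0,1)$ and $\eta>0$. Given $D\in\{0,\pm1\}^{N\times N}$, it is NP-hard to distinguish between these cases:*
   - *$D$ has an all-zero submatrix with at least $aN^2$ entries;*
   - *every submatrix with more than $(\max\{2\sqrt a-1,0\}+\eta)N^2$ entries is at distance more than $1/2$ from all matrices of rank at most $\sqrt N$, in each of the three norms.*
2. *Fix $\kappa>1$ and $1\le\mu<\kappa/(\kappa-1)$. Given an integer matrix $D$ and integers $k,d$, it is NP-hard to distinguish between these cases:*
   - *deleting some $d$ rows leaves rank at most $k$;*
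   - *deleting any set of at most $\mu d$ lines leaves rank greater than $\kappa k$.*

Part 1 matches Corollary 2. Part 2 matches Theorem 1 with $\epsilon=0$ and $r=\lfloor\kappa k\rfloor+1$, for which $1/g\le\kappa/(\kappa-1)$.

## 7 Conclusion

Near-low-rank submatrices of arbitrary matrices can be found in polynomial time with an almost optimal number of deletions, once the rank and the error are relaxed as in Corollary 1. For the number of entries, one quarter is the threshold. Above it a constant fraction can be recovered, and below it doing so is NP-hard under SSEH. Guarantees of this kind for smaller patterns therefore need assumptions on the rest of the matrix.

We do not know whether the spectral and Frobenius error factors must grow as $\eta\to0$, or how far the quadratic factor in the max norm can be lowered. We have not evaluated the method experimentally.

## Appendix A: Proofs

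### A.1 Proof of Lemma 1

The idea is that multiplication by $B$ never increases the angle between a vector and the leading singular space. If the kept block is nearly zero, then $B$ sends vectors supported on the kept columns almost entirely into the deleted rows. The deleted rows thus inherit the leverage of the kept columns.

Let $P$ and $Q$ be the coordinate projections onto the kept rows and the kept columns, and let $\bar P=I-P$. Write $\sigma=\sigma_r(B)$ and $\xi=\sigma_{k+1}(PBQ)=\sigma_{k+1}(B-S)$. We may assume $\xi<\sigma$, and we set $\sin\psi=\xi/\sigma$ with $\psi\in[0,\pi/2)$.

Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $Q\Pi'Q$, and $b_1\ge b_2\ge\cdots$ those of $\bar P\Pi\bar P$. All lie in $[0,1]$, and $a_i=0$ for $i>r$. We claim that
$$b_i\ge a_{i+k}-\sin\psi\qquad(1\le i\le r-k).\tag{2}$$

Write $a_{i+k}=\cos^2\varphi$ with $\varphi\in[0,\pi/2]$. If $\varphi+\psi\ge\pi/2$, then $a_{i+k}\le\cos\varphi\le\sin\psi$, and (2) is trivial. Assume $\varphi+\psi<\pi/2$.

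Since $a_{i+k}>0$, the first $i+k$ eigenvectors of $Q\Pi'Q$ lie in the range of $Q$. On their span, $\|\Pi'x\|\ge\|x\|\cos\varphi$. Also, $\|PBQx\|\le\xi\|x\|$ on a subspace of codimension at most $k$. The intersection $W$ of these two subspaces has dimension at least $i$.

Take a unit vector $x\in W$, and put $y=Bx$ and $y'=\bar Py$. Then $\|y-y'\|=\|PBQx\|\le\xi$. From $\Pi B=B\Pi'$ we get
$$\|\Pi y\|\ge\sigma\cos\varphi,\qquad\|(I-\Pi)y\|\le\sigma\sin\varphi.$$
The function
$$F(y)=\sin(\varphi+\psi)\,\|\Pi y\|-\cos(\varphi+\psi)\,\|(I-\Pi)y\|$$
is $1$-Lipschitz by the Cauchy–Schwarz inequality. The two bounds give $F(y)\ge\sigma\sin\psi=\xi$. Hence $F(y')\ge0$, which implies
$$\|\Pi y'\|^2\ge\cos^2(\varphi+\psi)\,\|y'\|^2.$$

Moreover $y'\ne0$, because $\|\Pi y'\|\ge\sigma(\cos\varphi-\sin\psi)>0$. So $\bar PB$ is injective on $W$, and its image is a subspace of the range of $\bar P$ of dimension at least $i$. The Courant–Fischer theorem now gives
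$$b_i\ge\cos^2(\varphi+\psi)=\cos^2\varphi-\sin\psi\,\sin(2\varphi+\psi)\ge a_{i+k}-\sin\psi.$$
This proves (2).

Summing (2), and using $a_1+\dots+a_k\le k$, we obtain
$$\operatorname{tr}(\bar P\Pi)\ge\operatorname{tr}(Q\Pi')-k-(r-k)\sin\psi.$$
The left side is the leverage of the deleted rows, and $\operatorname{tr}(Q\Pi')$ is $r$ minus the leverage of the deleted columns. The inequality follows.

For equality, take $\varphi\in[0,\pi/4]$, and let $B$ be the direct sum of $I_k$ and $r-k$ copies of
$$\begin{pmatrix}\cos2\varphi&\sin2\varphi\\\sin2\varphi&-\cos2\varphi\end{pmatrix}.$$
All singular values equal $1$. Choose as leading singular vectors the $k$ unit vectors and the vector $(\cos\varphi,\sin\varphi)$ of each block. Delete the second row and column of each block. Then $\sigma_{k+1}(B-S)=\cos2\varphi$, and $\ell^r(S)=2(r-k)\sin^2\varphi=(r-k)(1-\cos2\varphi)$. ∎

### A.2 Proof of Lemma 2

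We drop the subscript $\lambda$ and write $\ell_B$ for the ridge scores of $B$. Let $R$ and $C$ be the kept rows and columns.

For any matrix $Y$ with row submatrix $Z=Y_{R,:}$, we have $\Phi(YY^T)=Y(Y^TY+\lambda I)^{-1}Y^T$ and $Y^TY\succeq Z^TZ$. Therefore
$$\ell_Y(R)=\operatorname{tr}\big(Z(Y^TY+\lambda I)^{-1}Z^T\big)\le\rho(Z).\tag{3}$$
The same holds for columns.

Now let $Y=B_{:,C}$. Since $BB^T\succeq YY^T$ and $\Phi(A)=I-\lambda(A+\lambda I)^{-1}$, the matrix $\Phi(BB^T)-\Phi(YY^T)$ is positive semidefinite. Its trace is $\rho(B)-\rho(Y)$, which is at most $\rho(B)-\ell_B(C)$ by (3) for columns. Summing its diagonal over $R$ gives
$$\ell_B(R)-\ell_Y(R)\le\rho(B)-\ell_B(C).$$
By (3), $\ell_Y(R)\le\rho(B-S)$. Thus
$$\ell_B(S)=2\rho(B)-\ell_B(R)-\ell_B(C)\ge\rho(B)-\rho(B-S).\qquad∎$$

### A.3 Proof of Lemma 3

Let $S$ be feasible. Then $e_k(B-S)\le\epsilon$, because $B-S$ is a submatrix of $D-S$. Each returned vector sums to $1$ on both sides, so it remains to bound $w(S)$.

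**Spectral norm.** We have $\sigma_r(B)>\tau$ and $\sigma_{k+1}(B-S)\le\epsilon$. Apply Lemma 1.

**Frobenius norm.** Write $\sigma_i=\sigma_i(B)$, and put
$$x=1-\epsilon/\tau,\qquad f_i=\frac{\sigma_i^2}{\sigma_i^2+\lambda},\qquad A=\sum_{i>k}f_i.$$
Since $\sum_{i\ge r}\sigma_i^2>\tau^2$, we have $\sigma_r>0$ and $\lambda>0$. The choice of $\lambda$ makes $f_r=x$, so $A\ge(r-k)x$.

For $i\ge r$ we have $f_i\ge\sigma_i^2/(\sigma_r^2+\lambda)=(1-x)\sigma_i^2/\lambda$. Hence $A\ge(1-x)\tau^2/\lambda=\epsilon\tau/\lambda$.

By interlacing, each of the first $k$ terms of $\rho_\lambda(B-S)$ is at most the corresponding $f_i$. Its other terms sum to at most $\epsilon^2/\lambda$. Lemma 2 therefore gives $\ell_\lambda(S)\ge A-\epsilon^2/\lambda\ge xA$. As $\rho_\lambda(B)\le k+A$,
$$w(S)\ge\frac{xA}{k+A}\ge\frac{x^2(r-k)}{k+(r-k)x}\ge x^2\Big(1-\frac kr\Big).$$

**Max norm.** The anchor always has order at most $r-1$, so acceptance implies $e_{r-1}(B)\le\tau$. The anchor grows at most $r-1$ times, and each later change more than doubles $|\det A|$. The nonzero minors of a rational matrix have polynomial bit length, so there are polynomially many changes.

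When the test returns $w$, inequality (1) with $\mu=2$ gives $\sigma_r(M)>r\epsilon$. If $S$ contained at most $r-k-1$ lines of $M$, interlacing would give $\sigma_{k+1}(M-S)>r\epsilon$. But $M-S$ has at most $r$ rows and $r$ columns and is within $\epsilon$ of rank $k$ in the max norm, so $\sigma_{k+1}(M-S)\le r\epsilon$. Hence $w(S)\ge(r-k)/r$. ∎

### A.4 Proof of Theorem 1 and Corollary 1

For $t$ uniform in $[0,\theta]$, a line $v$ belongs to $S_t$ with probability at most $z_v/\theta$. As $z\in K$, the cheapest $S_t$ costs at most $b/\theta$. So every returned set has cost at most $b/\theta$ and satisfies $e_{r-1}(D-S)\le\tau$.

We show that Algorithm 1 does not fail when $b\ge\mathrm{OPT}$. Let $z^*\in K$ be the indicator vector of an optimal set. Suppose the test of $D-S_t$ returns $w$. Rows in the support of $w$ have $z_i\le t$, and columns in it have $z_j\le\theta-t$. Hence $w^Tz\le\theta$, whereas $w^Tz^*\ge g$. Since $\|w\|^2\le2$,
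$$\Big\|z+\tfrac\Delta2w-z^*\Big\|^2\le\|z-z^*\|^2-\Delta^2+\tfrac12\Delta^2.$$
Projection onto the convex set $K$ does not increase the distance to $z^*$. The squared distance starts at no more than $n+m$, so there are at most $2(n+m)/\Delta^2$ updates, and some test accepts.

One of the budgets lies in $[\mathrm{OPT},(1+\gamma/3)\mathrm{OPT}]$. For it, the cost is at most $(1+\gamma/3)^2\mathrm{OPT}/g\le(1+\gamma)\mathrm{OPT}/g$. The running time follows from $\Delta\ge\gamma g/4$, since the number of budgets is polynomial and the projection can be computed by sorting. This proves the theorem.

For the corollary, take $\delta=\eta/7$, $r=k'+1$ and $\gamma=\delta$. In the spectral and Frobenius norms take $\tau=\epsilon/\delta$, and if $\epsilon=0$ use the max-norm test. Then $g\ge(1-\delta)^3$. The function $(1+\delta)/(1-\delta)^3$ is convex, equals $1$ at $0$, and is less than $2$ at $1/7$. It is therefore at most $1+7\delta$ on $[0,1/7]$. ∎

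### A.5 Proof of Theorem 2

**Max norm.** For every anchor of $D$ of order at most $k$, form the bipartite graph of the entries with $|E_{ij}|>(k+1)^2\epsilon$. Compute a cheapest vertex cover by a minimum cut, and return the cheapest cover over all anchors. Its deletion leaves the required error.

Let $S^*$ be optimal and $X=D-S^*$. Consider an anchor inside $X$ of order $\min\{k,\operatorname{rank}X\}$ with the largest absolute determinant. If $\operatorname{rank}X\le k$, its residual vanishes on $X$. Otherwise, (1) with $\mu=1$ gives
$$|E_{ij}|\le(k+1)\,\sigma_{k+1}(M)\le(k+1)^2\epsilon$$
for every nonzero residual entry in $X$. In both cases $S^*$ is a vertex cover for this anchor. This proves part 2, and also part 1 when $\epsilon=0$.

For the other norms we need a lemma, whose proof uses the standard weighted filter [10]. For vectors $u_i$ and an index set $A$, write $G(A)=\sum_{i\in A}u_iu_i^T$.

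**Lemma 4.** *Given $u_1,\dots,u_n\in\mathbb R^s$ with positive costs, and $\beta\in(0,1]$, one can list subsets of $[n]$ in time $(n+1)^{O(s^2)}$ with the following property. For every $A\subseteq[n]$, some listed set $T$ satisfies*
$$c(T\cap A)\le\beta\,c([n]\setminus A)\qquad\text{and}\qquad G([n]\setminus T)\preceq\frac{12}{\beta}\,G(A).$$

*Proof.* We list $\{i:u_i\ne0\}$, which serves when $G(A)=0$. Otherwise, let $L$ be the span of the vectors indexed by $A$, of dimension $p\ge1$. Among these vectors choose a basis of $L$ of maximum volume, and use it as the coordinate system on $L$.

By Cramer's rule, the vectors indexed by $A$ have coordinates in $[-1,1]$. Thus $G(A)\succeq I$, and the entries of $G(A)$ lie in $[-n,n]$. Round each entry to the nearest multiple of $1/p$, and add $I/2$. Rounding changes the matrix by at most $1/2$ in spectral norm, so the result $H$ satisfies
$$G(A)\preceq H\preceq2G(A).$$
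There are $(n+1)^{O(s^2)}$ choices of a basis and a positive definite matrix $H$ of this form. For each of them we list one set, as follows.

For $u_i\in L$, set $x_i=1$ and $a_i=H^{-1/2}u_i$. For the other indices, set $x_i=0$ and $a_i=0$. While $\sum_ix_ia_ia_i^T$ has a unit eigenvector $v$ with eigenvalue above $3/\beta$, put $q_i=(a_i^Tv)^2/c_i$ and update
$$x_i\leftarrow x_i\Big(1-\frac{q_i}{\max\{q_j:x_j>0\}}\Big).$$
Each update sets a positive weight to zero, so there are at most $n$ updates. At the end, list $T=\{i:x_i<1/2\}$.

Consider the right choice. An update lowers $c_ix_i$ in proportion to $x_i(a_i^Tv)^2$. These numbers sum to at most $1$ over $A$, and to at least $3/\beta-1\ge2/\beta$ over the other indices. Hence, at all times,
$$\sum_{i\in A}c_i(1-x_i)\le\frac\beta2\,c([n]\setminus A).$$
This gives the first bound. On termination, $G([n]\setminus T)\preceq2\sum_ix_iu_iu_i^T\preceq(6/\beta)H$, which gives the second. ∎

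**Spectral and Frobenius norms.** Put
$$\delta=\eta/4,\qquad\tau=7\epsilon/\delta,\qquad\epsilon'=12\delta^{-2}(\epsilon+\tau)+\tau=O(\epsilon/\eta^3).$$
Starting from $F=\emptyset$, we recurse to depth $q=\lceil1/\delta\rceil$.

1. Apply Corollary 1 with parameter $\delta$ to $D-F$, obtaining $S_1$. Write $B=D-F-S_1$ as $UV^T+Z$, where $\|Z\|\le\tau$ and $U,V$ have at most $7k/\delta$ columns.
2. Apply Lemma 4 with $\beta=\delta^2$ to the rows of $U$ and to the rows of $V$.
3. For each union $T$ of a listed set of rows of $B$ and a listed set of columns of $B$, record the candidate $F\cup S_1\cup T$, and recurse with $F\cup T$ in place of $F$.

We return the cheapest candidate $S$ with $e_k(D-S)\le\epsilon'$. The recursion tree has $(n+m)^{O(k^2/\eta^3)}$ nodes.

Let $S^*$ be optimal. Follow the branch on which $T$ is always given by Lemma 4, with $A$ the lines of $B$ outside $S^*$. On this branch, $c(T\setminus S^*)\le\delta^2\mathrm{OPT}$ in every round.

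*Error.* Let $U_*,V_*$ be the restrictions of $U,V$ to the lines outside $S^*$, and $U',V'$ their restrictions to the lines outside $T$. Since $e_k(B-S^*)\le\epsilon$, we have $e_k(U_*V_*^T)\le\epsilon+\tau$.

The inequality $U'^TU'\preceq12\delta^{-2}U_*^TU_*$ implies $U'=PU_*$ for a matrix $P$ with $\|P\|_2\le\sqrt{12}/\delta$. Likewise $V'=QV_*$ with $\|Q\|_2\le\sqrt{12}/\delta$. Thus $U'V'^T=P(U_*V_*^T)Q^T$, and
$$e_k(B-T)\le e_k(U'V'^T)+\tau\le\epsilon'.$$
So every candidate on the branch passes the final check.

*Cost.* The $q$ sets $T$ on the branch are disjoint, so one of them has $c(T\cap S^*)\le\delta\,\mathrm{OPT}$. Consider that round. The set $S^*\setminus F$ is feasible for $D-F$, so $c(S_1)\le(1+\delta)c(S^*\setminus F)$. The lines of $F\cup T$ outside $S^*$ cost at most $q\delta^2\mathrm{OPT}\le2\delta\,\mathrm{OPT}$. Altogether,
$$c(F\cup S_1\cup T)\le c(F\cap S^*)+(1+\delta)c(S^*\setminus F)+3\delta\,\mathrm{OPT}\le(1+\eta)\mathrm{OPT}.\qquad∎$$

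### A.6 Proofs of Corollaries 2 and 3

**Corollary 2.** Let $X$ have $\alpha n$ rows and $\beta m$ columns, so that $\alpha\beta=a$. Then $\mathrm{OPT}\le2-\alpha-\beta\le2-2\sqrt a<1$. Suppose the algorithm deletes fractions $x$ of the rows and $y$ of the columns. The fraction of entries that it keeps is
$$(1-x)(1-y)\ge1-x-y\ge1-(1+\eta)(2-2\sqrt a)\ge2\sqrt a-1-\eta.\qquad∎$$

**Corollary 3.** Call the $d$ rows outliers and the other rows inliers. Give rows cost $1$ and columns cost $2n+1$, so that Corollary 1 never deletes a column. Let $Z_0$ be the set of all rows. Let $Z_{j+1}$ be the set deleted when Corollary 1, with parameter $\eta/2$, is applied to the rows in $Z_j$.

If $Z_j$ has $o_j$ outliers, then $|Z_{j+1}|\le o_j+\eta d/2$. So if $Z_{j+1}$ has more than $\eta d$ inliers, then $o_{j+1}<o_j-\eta d/2$. The sets are nested, and hence $Z_q$ has at most $\eta d$ inliers for $q=\lceil2/\eta\rceil$.

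The rows outside $Z_q$ form $q$ matrices, each within $14\epsilon/\eta$ of rank at most $14k/\eta$. Their total squared distance from a known subspace of dimension $O(k/\eta^2)$ is therefore $O(\epsilon^2/\eta^3)$. Project these rows onto the orthogonal complement, and enlarge the subspace by the first $O(k/\eta^4)$ right singular vectors of the result. For the enlarged subspace $W$, the residual matrix $Y$ of these rows satisfies $\|Y\|_2^2\le\eta\epsilon^2/k$.

The inlier rows of $Y$ form a matrix within $\epsilon$ of rank $k$. Its squared Frobenius norm is thus at most $\epsilon^2+k\|Y\|_2^2\le(1+\eta)\epsilon^2$. There are at least $n-\lfloor(1+\eta)d\rfloor$ such rows, so it suffices to keep that many rows of $D$ closest to $W$. ∎

### A.7 Proof of Theorem 3

Consider bipartite graphs with $\nu$ vertices on each side, and write $\Gamma(A)$ for the neighborhood of $A$. Call $\alpha\in(0,1)$ *hard* if, for every $\delta>0$, there is a polynomial-time reduction from SAT with these two outcomes:

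- **Yes:** some set $A$ of left vertices has $|A|\ge(\alpha-\delta)\nu$ and $|\Gamma(A)|\le(\alpha+\delta)\nu$.
- **No:** any two sets of size at least $\delta\nu$ on opposite sides are joined by an edge.

Manurangsi [16, Lemma 9] proves the following under SSEH. For every $\delta>0$, it is NP-hard to distinguish such graphs that contain $K_{(1/2-\delta)\nu,(1/2-\delta)\nu}$ from those that contain no $K_{\delta\nu,\delta\nu}$. Taking bipartite complements shows that $1/2$ is hard.

We use one counting fact repeatedly.

> (∗) If a subset of a product $P\times P'$ has density at least $2\delta$, then at least a $\delta$ fraction of the elements of $P$ have fibers of density at least $\delta$.

**Every $\alpha$ is hard.** Exchanging the sides shows that $1-\alpha$ is hard whenever $\alpha$ is. We claim that $\alpha/2$ is then hard as well. Apply the reductions for $\alpha$ and $1/2$ to the same formula, with a small $\delta$. Take the tensor product of the two graphs, in which two pairs are adjacent when both coordinates are.

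In the Yes case, $A\times A'$ has density at least $\alpha/2-2\delta$, and its neighborhood has density at most $\alpha/2+2\delta$. In the No case, take two sets of density at least $2\delta$ on opposite sides. By (∗), some edge of the first graph joins two vertices whose fibers have density at least $\delta$. Some edge of the second graph joins these fibers. This proves the claim.

It follows that all dyadic rationals in $(0,1)$ are hard. By approximation, so is every $\alpha\in(0,1)$.

**Part 1.** Let $p_0=\max\{2\sqrt a-1,0\}$. We may assume $p_0+\eta<1$. Choose rationals $0<\delta\le\eta/6$ and $p\in[p_0+2\delta,p_0+3\delta]$, and take the graph for $\alpha=1/2$.

Let $h$ be the least power of two exceeding both $\nu^2$ and a sufficiently large constant. In the biadjacency matrix, replace each edge by an $h\times h$ Hadamard matrix and each non-edge by a zero block. Add zero rows and columns to reach order $N=\lceil\nu h/(1-p)\rceil$. Between $pN$ and $pN+1$ lines are added on each side.

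In the Yes case, there is an all-zero submatrix with both sides at least
$$N-(\tfrac12+\delta)\nu h\ge\big(\tfrac{1+p}{2}-\delta\big)N\ge\sqrt a\,N.$$

In the No case, take a submatrix with more than $(p_0+\eta)N^2$ entries. It has more than $(p+3\delta)N$ rows, of which at least $2\delta\nu h$ are not padding. The same holds for its columns. By (∗) and the No property, it contains a part $Z$ of one Hadamard block with at least $\delta h$ rows and $\delta h$ columns.

Let $|Z|$ be the number of entries of $Z$. Then $\|Z\|_F^2=|Z|$ and $\|Z\|_2^2\le h$. If $Z$ is within $1/2$ of rank $s$ in the max norm, then $|Z|-sh\le|Z|/4$, so $s\ge\frac34\delta^2h$. This exceeds $\sqrt N=O(h^{3/4})$. The other two norms are at least the max norm, which completes part 1.

**Part 2.** Choose $\alpha$ slightly below $1/\kappa$, and then $\delta$ small enough that
$$\frac{1-\delta}{\alpha+\delta}\ge\kappa\qquad\text{and}\qquad\frac{1-2\delta}{1-\alpha+\delta}\ge\mu.$$
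Take the graph for $\alpha$, number its right vertices $1,\dots,\nu$, and let $h=\lceil\nu/\delta\rceil$.

The matrix has a row $(i,x)$ for each left vertex $i$ and each $x\in\{1,\dots,h\}$. It has $\nu h+1$ identical columns for each right vertex $j$. The entry is $x^j$ if $ij$ is an edge, and $0$ otherwise. Set $k=\lfloor(\alpha+\delta)\nu\rfloor$ and $d=\lfloor(1-\alpha+\delta)\nu h\rfloor$.

In the Yes case, delete the rows with $i\notin A$. There are at most $d$ of them, and the remaining rank is at most $|\Gamma(A)|\le k$.

In the No case, delete any set of at most $\mu d\le(1-2\delta)\nu h$ lines. A copy of every column survives, and we consider one copy of each. By (∗), there is a set $A$ of at least $\delta\nu$ left vertices that each retain at least $\delta h\ge\nu$ rows. By the Vandermonde determinant, the surviving rows of each $i\in A$ span all vectors supported on $\Gamma(\{i\})$. The rank is therefore at least $|\Gamma(A)|>(1-\delta)\nu\ge\kappa k$. ∎
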